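# The Cost of the Minimum Weight in Adaptive Weighting Push-SUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Weighting Push-SUM lets every node choose its outgoing weights, provided that each link receives at least a floor $\delta$. We study how fast the best such choice can be. The network has $N\ge24$ nodes, and the union of any $B$ consecutive directed graphs is strongly connected. A node may use anything it has learned through the links, but it has no other feedback. For $\delta\le1/(2N)$ and unrestricted diameter, we prove that the optimal worst-case consensus time is
$$
\exp\Theta\Big(\delta N^2B+\min\{N,\;N^2\sqrt{\delta B}\}\Big),
$$
up to factors polynomial in $N$ and $B$. The lower bound allows unlimited memory and side information. The upper bound uses explicit rules that know $N$ and $B$ and add $O(N)$ scalars to each message. Thus, when $B$ is polynomial in $N$, polynomial-time consensus is possible exactly when $\delta=O(\log^2N/(N^4B))$. Under any diameter bound $\Delta\ge2$, we determine the exponent within a factor $O(\log N)$. The same exponents bound the best network constant of constant-step SGD on this protocol for smooth non-convex losses.

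## I. Introduction

Push-SUM [2], [3] computes averages over networks whose links are one-way and change with time. In its usual form, a node divides its mass equally among its out-neighbors, and the standard guarantee is $N^{O(NB)}$ rounds. Zhou, Cheng, Xu and Chen [1] replace equal division by arbitrary weights of at least $\delta$. Their Moreau weighting method selects these weights from previously received parameters. They state an $O(1/N)$ consensus bound and an $O(N/T)$ statistical diversity term for SGD. Both hide constants that depend on $\delta$, on $B$, and on a diameter bound $\Delta$.

This leaves open how small adaptive weighting can make those constants. A slow example for one method does not settle the question, because another method may learn the example and route around it.

We identify two obstacles that no method can avoid. First, the floor forces mass along useless links, and a node may have order $N$ of them. Second, a sender may wait order $NB$ rounds to learn whether a link was useful. With no diameter restriction, these obstacles determine the optimal time up to polynomial factors and a constant in the exponent.

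| Floor $\delta\le1/(2N)$ | Optimal consensus time |
|---|---|
| $\delta\le 1/(N^4B)$ | polynomial |
| $1/(N^4B)\le\delta\le 1/(N^2B)$ | $\exp\Theta(N^2\sqrt{\delta B})$ |
| $1/(N^2B)\le\delta\le 1/(NB)$ | $\exp\Theta(N)$ |
| $\delta\ge 1/(NB)$ | $\exp\Theta(\delta N^2B)$ |

The paper makes three contributions.

- We prove a lower bound for every weighting rule that learns only through the directed links (Theorem 2). Its $\delta N^2B$ term holds already at diameter two, even for weights planned with knowledge of the future. This also shows that the dependence on $\Delta$ stated in [1, Theorem 1] fails on general time-varying networks.
- We give rules that attain the same exponent for $\delta\le1/(2N)$ and unrestricted diameter. For every $\Delta\ge2$, their exponent is optimal within a factor $O(\log N)$ (Theorem 1 and Corollary 1).
- We transfer both bounds to constant-step optimization of smooth non-convex losses with statistical diversity (Theorems 3 and 4). The lower bound also covers momentum.

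## II. Related Work

The closest upper bounds are those of Nedić and Olshevsky [3], Assran et al. [4], and Zhou et al. [1]. Nguyen and He [5] use constants of the same form as in [1] to design mixing matrices. These guarantees worsen as $\delta$ decreases, whereas our results show that a fast rule must be allowed very small weights.

The earlier exponential lower bounds that we know concern prescribed weights. Examples are the simple random walk [6] and equal-neighbor averaging [7] on changing graphs. Liang et al. [8] prove optimization lower bounds for a given static column stochastic matrix, and Wang et al. [9] study the limits of Push-Pull on periodic networks. Our lower bound permits the algorithm to choose the matrices.

Adaptive weights give polynomial averaging on undirected networks [10], and weight balancing has been developed for static digraphs [11]. Other algorithms change the recursion itself, for example [12]. They fall outside our lower bound, as does flooding all parameters.

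Several of our tools are borrowed. The rotating hub resembles the dynamic star of [6], [7]. The difference between diameter and flooding time is familiar from [13]. Moving load from rich to poor nodes under a convex potential follows local balancing [14]. The weighted variance argument is standard [10], [15], and the losses in Theorem 4 use the zero-chain idea of [16], [17].

## III. Preliminary

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may differ between statements. Inequalities between matrices are entrywise.

### A. Network Settings

Throughout, $N\ge24$, $B\ge1$ and $2\le\Delta\le N$. A link $(i,j)\in E^{(t)}$ carries a message from $i$ to $j$ in round $t\ge1$. We use the network assumption of [1].

**Assumption 1.** *All self-loops are always present. The union of any $B$ consecutive graphs is strongly connected, with diameter at most $\Delta$.*

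The choice $\Delta=N$ puts no restriction on the diameter. Every nonempty proper set of nodes has an outgoing link in each window of $B$ rounds. Hence flooding reaches all nodes within $(N-1)B$ rounds.

**Definition 1.** *Column stochastic matrices $\mathbf W^{(t)}$ have floor $\delta>0$ if $w^{(t)}_{j,i}\ge\delta$ for $(i,j)\in E^{(t)}$, and $w^{(t)}_{j,i}=0$ otherwise.*

Since the complete graph is allowed, we need $\delta\le1/N$. Starting from $\mathbf a^{(0)}=\mathbf 1$, the protocol runs
$$
\mathbf X^{(t)}=\mathbf W^{(t)}\big(\mathbf X^{(t-1)}+\boldsymbol\varepsilon^{(t-1)}\big),\qquad
\mathbf a^{(t)}=\mathbf W^{(t)}\mathbf a^{(t-1)},\qquad
\mathbf y_i^{(t)}=\mathbf x_i^{(t)}/a_i^{(t)}. \tag{1}
$$
Here $\mathbf x_i$ is row $i$ of $\mathbf X$, and node $i$ computes its own row of the perturbation $\boldsymbol\varepsilon$. We call $a_i$ the mass of node $i$. The masses sum to $N$. We write $\bar{\mathbf x}=\frac1N\sum_i\mathbf x_i$.

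**Definition 2.** *In a one-way rule, node $i$ computes column $i$ of $\mathbf W^{(t)}$ and its round-$t$ messages deterministically from:*

- *$N,B,\Delta,\delta,t$, its identity and its own data;*
- *its out-neighbors in rounds $1,\dots,t$;*
- *all messages that it received before round $t$.*

*Messages may contain arbitrary side information.*

Equal division and Moreau weighting are both one-way rules.

**Definition 3.** *The optimal consensus time $T^*$ is the least $T$ for which some one-way rule with floor $\delta$ guarantees $\max_i|y_i^{(t)}-\bar x|\le1/10$ for all $t\ge T$. The guarantee must hold for every graph sequence satisfying Assumption 1 and all initial values in $[0,1]$, with zero perturbations.*

Our bounds use the quantities
$$
s=\delta N^2B,\qquad M=N\min\{1,\sqrt s\},
$$
$$
\Lambda_-=s+\Delta\log(1+M/\Delta),\qquad
\Lambda_+=s+\min\{M,\Delta\log N\}.
$$

### B. Optimization Settings

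The objective is $f=\frac1N\sum_if_i$, with finite infimum $f^*$.

**Assumption 2.** *Each $f_i$ is $L$-smooth, and $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\kappa^2$ everywhere. Given the past, the stochastic gradients $\mathbf g_i^{(t)}$ are independent across nodes, with mean $\nabla f_i(\mathbf y_i^{(t)})$ and variance at most $\sigma^2$.*

The algorithm MSGAP of [1] uses $\boldsymbol\varepsilon_i^{(t)}=-\gamma\sum_{r=0}^t\beta^{t-r}\mathbf g_i^{(r)}$, where $0\le\beta<1$. SGAP is the case $\beta=0$.

## IV. Methodology

### A. Three Weighting Methods

Let $\delta\le1/(2N)$. Each method chooses a column stochastic *steering matrix* $\mathbf P^{(t)}$ supported on the current links. With $K_i$ the out-degree of $i$, including its self-loop, the weights are
$$
w_{j,i}=\delta+(1-\delta K_i)\,p_{j,i}\qquad\text{for }(i,j)\in E^{(t)}.
$$
They have floor $\delta$, and
$$
\mathbf W^{(t)}\ge(1-\delta N)\mathbf P^{(t)}\ge e^{-2\delta N}\mathbf P^{(t)}. \tag{2}
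$$

Time is divided into epochs. Let $\mathbf b$ be the mass vector at the start of an epoch. The *virtual mass* starts from $\mathbf b$ and evolves under the matrices $\mathbf P^{(t)}$. Anything that a node does not steer elsewhere stays on its self-loop.

**Rank weighting (for $s\le1$).** An epoch has $NB$ rounds. Put $\theta=\sqrt s$.

1. For $(N-1)B$ rounds, use $\mathbf P=\mathbf I$ and flood the entries of $\mathbf b$.
2. Rank the nodes so that $b_1\ge\dots\ge b_N$, breaking ties by identity. Put $h_{ij}=\log(b_i/b_j)$. Call a link from rank $i$ to rank $j>i$ *steep* if $h_{ij}\ge\theta(j-i)$.
3. In the last $B$ rounds, steer virtual mass $\frac\theta8\sqrt{b_ib_j}$ along each steep link at its first appearance.

A node can track its own virtual mass from its messages. Lemma 2 shows that it never sends more than $b_i/4$ in an epoch, so the method is well defined. Senders do not coordinate. The steepness test limits how many senders with a small gap can choose the same receiver.

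**List weighting.** An epoch has $2NB$ rounds.

1. For $NB$ rounds, use $\mathbf P=\mathbf I$ and flood $\mathbf b$. The node of rank one then becomes active, with a list containing only itself.
2. In each remaining round, an active node with $r$ out-neighbors outside its list steers a fraction $1/(r+1)$ to each of them. It adds them to its list and sends them the new list.
3. An inactive node that receives lists adopts one and becomes active. Active nodes ignore incoming lists.

**First-contact weighting.** An epoch has $B$ rounds. At the first appearance of a link $(i,j)$ with $i\ne j$ in the epoch, set $p_{j,i}=1/N^2$.

All three methods are one-way rules with $O(N)$ extra scalars per message. Their weights do not depend on $\mathbf X$.

### B. The Relay-Ladder Network

We now define a random graph sequence whose distribution does not depend on the rule. Put
$$
n=\lfloor N/6\rfloor\ge N/8,\qquad m=\min\{\lfloor\Delta/4\rfloor,\lfloor n/6\rfloor\}.
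$$
If $m<8$, reset $m=0$ and put $z=0$. Otherwise define
$$
k=\lfloor n/m\rfloor,\quad \chi=\min\{1,\delta n^2B\},\quad z=k\sqrt{\chi/2},\quad \alpha=\sqrt{1+z},\quad q=\frac{\alpha}{k-3}.
$$
Then $k\ge6$ and $\alpha\le\sqrt{1+k}\le k-3$, so $q\le1$.

Split the nodes as evenly as possible into a left and a right side. Each side has $n$ *relays* and a *ladder* of $m$ levels with $k$ nodes each. Its remaining nodes, at least $n$ in number, are *sinks*.

In every round, each node links to itself and to all sinks on its side. Rounds $B,2B,3B,\dots$ are *busy*. In busy rounds, the relays on each side take turns as the *hub*, in a fixed cyclic order. Every node on that side links to the hub, and the hub links to every relay on that side. If $m=0$, each hub also links to the whole network, and the construction is complete.

If $m>0$, the hub also links to all of level 1. Use epochs of $nB$ rounds, so that every relay has one turn per epoch. At the start of an epoch, draw the following independently on both sides:

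- a uniformly random ordered triple of distinct nodes $(\mathrm{in}_\ell,\mathrm{out}_\ell,\mathrm{trap}_\ell)$ in each level $\ell$;
- a bit $J_\ell$ with $\Pr(J_\ell=1)=q$, for $2\le\ell\le m-1$.

Set $J_\ell=0$ for all other $\ell$. Every busy round of the epoch has these additional links:

1. $\mathrm{in}_\ell$ links to all of level $\ell$.
2. $\mathrm{out}_\ell$ links to $\mathrm{in}_{\ell+1}$ for $\ell<m$, and $\mathrm{out}_m$ links to the hub of the other side.
3. If $J_\ell=1$, the $k-3$ unnamed nodes of level $\ell$ link to $\mathrm{trap}_{\ell+1}$.

At the end of the epoch, whenever $J_\ell=1$, the node $\mathrm{trap}_{\ell+1}$ exchanges levels with a uniformly random node of level $\ell-1$ other than $\mathrm{trap}_{\ell-1}$. These exchanges involve disjoint pairs.

Every node reaches its hub in one step. If $m>0$, a hub reaches its whole side within $2m-1$ steps and the other hub within $2m$ steps. Each busy graph therefore has diameter at most $\max\{2,4m\}\le\Delta$, and Assumption 1 holds for every outcome.

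The relays drain mass and delay information by an epoch. During that delay, a ladder node cannot tell whether its link to the next level leads onward or into a trap.

## V. Theoretical Analysis

### A. Consensus Performance of the Weighting Methods

We first keep the masses away from zero. For an epoch with initial masses $\mathbf b$, write $H=-\log\min_ib_i$.

**Lemma 1.** *Let $H_0\ge\eta>0$. Suppose that throughout each epoch $\min_ia_i\ge e^{-\eta}\min_ib_i$. Suppose also that every epoch with $H\ge H_0$ increases $\sum_i\log a_i$ by at least $2N\eta$. Then $a_i^{(t)}\ge e^{-3H_0}$ for all $i,t$.*

*Proof.* The potential $\Phi=-\sum_i\log a_i$ is nonnegative because the masses average to one. Fix an epoch $r$. Let $r_0\le r$ be the last epoch with $H<H_0$. It exists because the first epoch has $H=0$.

At the end of epoch $r_0$, we have $\Phi\le N(H_0+\eta)\le2NH_0$. Each of the next $r-r_0$ epochs lowers $\Phi$ by at least $2N\eta$, so $(r-r_0)\eta\le H_0$. During epoch $r$ it follows that
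$$
-\log\min_ia_i\le H_0+(r-r_0+1)\eta\le3H_0. \qquad\blacksquare
$$

**Lemma 2.** *Under Assumption 1 and rank weighting, node $i$ sends at most $b_i/4$ of virtual mass per epoch, and no virtual mass falls below $\min_jb_j$. The final virtual masses $\mathbf b'$ satisfy*
$$
\sum_i\log\frac{b_i'}{b_i}\ge\frac\theta{32}\,(H-2\theta N).
$$

*Proof.* Put $\omega=\theta/8$. The following sums run over the steep links $(i,j)$ that appear in the last $B$ rounds:
$$
U_i=\omega\sum_je^{-h_{ij}/2},\qquad R_j=\omega\sum_ie^{h_{ij}/2},\qquad Z_j=\omega\sum_ie^{-h_{ij}/4}.
$$
Node $i$ sends $b_iU_i$ and receives $b_iR_i$.

Order the terms of $U_i$ or $Z_j$ by increasing rank distance. The $r$-th term has gap $h\ge\theta r$. Summing geometric series gives $U_i\le1/4$ and $Z_j\le1/2$. Moreover, the first $r$ terms sum to at most $\omega r\le h/8$.

In particular, the last steep link $(i,j)$ leaving $i$ has $U_i\le h_{ij}/8$. Thus $b_i(1-U_i)\ge b_ie^{-2U_i}\ge b_j$, which proves the claim about the minimum.

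Using $(\sum_ru_r)^2\le2\sum_ru_r(u_1+\dots+u_r)$ and $1+h/4\le e^{h/4}$, we get
$$
-\log(1-U_i)\le U_i+U_i^2\le\omega\sum_j\Big(1+\frac{h_{ij}}4\Big)e^{-h_{ij}/2}\le\omega\sum_je^{-h_{ij}/4}, \tag{3}
$$
$$
e^{Z_j}\le1+Z_j+Z_j^2\le1+\omega\sum_i\Big(1+\frac{h_{ij}}4\Big)e^{-h_{ij}/4}\le1+\omega\sum_i1. \tag{4}
$$
Let $h_j$ be the largest gap of a steep link entering $j$, or zero if there is none. By (4), $1+R_j\ge e^{Z_j}+\omega(e^{h_j/2}-1)$. Therefore
$$
\sum_i\log\frac{b'_i}{b_i}
\overset{(a)}\ge\sum_j\big[\log(1+R_j)-Z_j\big]
\overset{(b)}\ge\sum_j\log\Big(1+\frac\omega2(e^{h_j/2}-1)\Big)
\overset{(c)}\ge\frac\omega4\sum_jh_j .
$$
(a): By $1-U_i+R_i\ge(1-U_i)(1+R_i)$ and (3).
(b): By $e^{-Z_j}\ge1/2$.
(c): By concavity of the logarithm.

Each of the $N-1$ cuts between consecutive ranks is crossed in the last window by a link from the richer side to the poorer side. Choose a minimal family of such links covering all cuts. By minimality, their receivers are distinct and each cut is covered at most twice. Their gaps sum to at least $\log(b_1/b_N)\ge H$. Those that are not steep contribute at most $2\theta N$. Hence $\sum_jh_j\ge H-2\theta N$. $\blacksquare$

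**Lemma 3.** *For $\delta\le1/(2N)$, one of the three methods, selected using only $N,B,\Delta,\delta$, guarantees $a_i^{(t)}\ge\mu:=e^{-C(1+\Lambda_+)}$ under Assumption 1.*

*Proof.* *Rank weighting.* Put $\eta=2s=2\theta^2$. By (2), the true masses are at least $e^{-\eta}$ times the virtual masses throughout an epoch. If $H\ge H_0:=194\theta N$, Lemma 2 gives a virtual gain of at least $6\theta^2N=3N\eta$. Lemma 1 applies and yields $a_i\ge e^{-582M}$.

*List weighting.* An active node whose list has $l$ entries holds virtual mass at least $2^{1-l}$. This follows by induction from $b_1\ge1$ and $r+1\le2^r$.

All nodes on a list are active by the end of the round in which they are added. So every out-neighbor of an active node becomes active, and all nodes are active by the end of the epoch. By (2), each then has true mass at least $e^{-4s}2^{-N}$.

Within an epoch, the diagonal steering entries of any node have product at least $2^{-N}$. Hence $a_i\ge e^{-8s}4^{-N}$ at all times.

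*First-contact weighting.* Put $\eta=(2s+2)/N$. The diagonal steering entries of a node have product at least $1-1/N\ge e^{-2/N}$ over an epoch. By (2), $a_j\ge e^{-\eta}b_j$ throughout. If a link $(i,j)$ appears, the final mass also satisfies $a_j\ge e^{-2\eta}b_i/N^2$.

Apply the second bound along a shortest path from a richest to a poorest node in the union graph, and the first bound at all other nodes. The increase of $\sum_j\log a_j$ is at least
$$
H-N\eta-\Delta(\eta+2\log N).
$$
Lemma 1 applies with $H_0=4N\eta+2\Delta\log N=8s+8+2\Delta\log N$.

Use first-contact weighting if $\Delta\log N\le M$. Otherwise use rank weighting for $s\le1$, and list weighting for $s>1$, where $M=N$. $\blacksquare$

**Theorem 1.** *Let $\delta\le1/(2N)$. There is a one-way rule with floor $\delta$ and $O(N)$ extra scalars per message such that, under Assumption 1,*
$$
\big\|\mathbf Y^{(t)}-\mathbf 1\bar{\mathbf x}^{(t)\top}\big\|_F\le\frac2\mu\Big(e^{-t/\tau}\big\|\mathbf X^{(0)}-\mathbf 1\bar{\mathbf x}^{(0)\top}\big\|_F+\sum_{r<t}e^{-(t-r)/\tau}\big\|\boldsymbol\varepsilon^{(r)}\big\|_F\Big),
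$$
*where $1/\mu$ and $\tau$ are at most $(NB)^Ce^{C\Lambda_+}$.*

*Proof.* A rule with a larger floor also has floor $\delta$. Raising $\delta$ to $1/(N^4B)$ increases $\Lambda_+$ by at most two, so assume $\delta\ge1/(N^4B)$. Use the method of Lemma 3.

First take zero perturbations, and put $Q^{(t)}=\sum_ia_i^{(t)}\|\mathbf y_i^{(t)}-\bar{\mathbf x}\|^2$. Each new $\mathbf y_i$ is a weighted mean of the old ones, so
$$
Q^{(t-1)}-Q^{(t)}=\sum_{i,j}w^{(t)}_{i,j}a_j^{(t-1)}\big\|\mathbf y_j^{(t-1)}-\mathbf y_i^{(t)}\big\|^2 .
$$
Every nonzero coefficient on the right is at least $\delta\mu$.

Over a window of $B$ rounds, these terms form a connected undirected graph on $N(B+1)\le2NB$ node-time pairs. Let $D$ be the total decrease of $Q$ in the window. By Cauchy–Schwarz along a path, any two values at the start of the window have squared distance at most $2NBD/(\delta\mu)$. Since $\bar{\mathbf x}$ lies in their convex hull, the starting value of $Q$ is at most $2N^2BD/(\delta\mu)$.

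Thus every window multiplies $Q$ by at most $1-\delta\mu/(2N^2B)$. Any $r$ consecutive rounds multiply $\sqrt Q$ by at most $2e^{-r/\tau}$, where $\tau=4N^2B^2/(\delta\mu)$.

The weights do not depend on $\mathbf X$, so we may treat each perturbation separately and add the results. The input $\boldsymbol\varepsilon^{(r)}$ starts with $Q\le\|\boldsymbol\varepsilon^{(r)}\|_F^2/\mu$. Finally, $\|\mathbf Y-\mathbf 1\bar{\mathbf x}^\top\|_F^2\le Q/\mu$. $\blacksquare$

### B. Consensus Limit of Every One-Way Rule

Fix the nodes' data and run a rule on the relay-ladder network. Given the resulting matrices, release a particle from a fixed sink at a fixed time. In round $t$ it moves from $j$ to $i$ with probability $w_{i,j}^{(t)}$, and it is removed when it reaches the other side.

Let $p_v(t)$ be the probability that the particle is at $v$ at time $t$. Let $\pi$ be the probability that it is removed by time $T$. Both depend on the random graphs, and $\mathbb E$ denotes expectation over those graphs.

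**Lemma 4.** *For every one-way rule with floor $\delta$,*
$$
\mathbb E\pi\le4T^3e^{-\Lambda_0},\qquad\text{where }\ \Lambda_0=\frac{\delta n^2B}2+\frac m4\log(1+z).
$$
*If $m=0$, the bound holds for arbitrary matrices with floor $\delta$.*

*Proof.* Put $\rho=1-\delta n$. In each round the particle moves to a sink on its side with probability at least $1-\rho$.

*Step 1: the relays drain mass.* The particle enters the relays only through a current hub. A relay that is out of turn can pass it to no other relay except the current hub. So a particle entering in round $t'$ cannot be at a hub at the start of that hub's turn before round $t'+nB$.

To be at a hub at the start of its turn, the particle must therefore have stayed among the relays for the preceding $nB-1$ rounds. This has probability at most $\rho^{nB-1}\le e^{-\delta n^2B/2}$. Put
$$
\zeta=Te^{-\delta n^2B/2}.
$$
If $m=0$, only a hub links to the other side, so $\pi\le\zeta$ and we are done. If $m>0$, the ladder is entered only from a hub. Hence the total probability on the ladder is at most $\zeta$ at every time up to $T$.

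*Step 2: the relays hide the current epoch.* Fix an epoch and condition on everything before its random draws. On the particle's side, let $\mathcal F_\ell$ be generated by
$$
(\mathrm{in}_j,\mathrm{trap}_j)_{j\le\ell}\qquad\text{and}\qquad(\mathrm{out}_j,J_j)_{j<\ell}.
$$
For a ladder node $v$, let $\mathrm{tar}(v)$ record the destination of its link of type 2 or 3, or the absence of such a link.

We claim that, for $v$ in level $\ell$, its knowledge, its outgoing weights and $p_v$ are functions of $\mathcal F_\ell$ and $\mathrm{tar}(v)$ throughout the epoch.

Before its turn, a relay receives only from itself and from earlier hubs of the epoch. A hub chooses what to send before it receives that round's messages. By induction, everything sent by a hub in its turn, including particle probability, is fixed by the past.

Apart from its self-loop, a node in level $\ell$ receives only from $\mathrm{in}_\ell$ and from level $\ell-1$, or from hubs when $\ell=1$. The node $\mathrm{in}_\ell$ has no target, and the targets of level $\ell-1$ are $\mathcal F_\ell$-measurable. The claim follows by induction on the level and on time.

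*Step 3: a potential.* Put $\nu=1+q(\alpha^2-1)/(k-1)$, so that $1\le\nu\le\alpha^2$. During an epoch, give the nodes of level $\ell$ the values
$$
V(\mathrm{trap}_\ell)=\alpha^{\ell-2J_{\ell-1}},\qquad V(v)=\nu\alpha^\ell\quad\text{for }v\ne\mathrm{trap}_\ell .
$$
These values are $\mathcal F_\ell$-measurable. With sums over the ladder, define
$$
\Psi=\sum_vV(v)p_v,\qquad\Psi^\circ=\sum_v\alpha^{\mathrm{level}(v)}p_v .
$$
By Step 1, levels 1 and 2 together contribute at most $\alpha^4\zeta$ to $\Psi$.

At the start of an epoch, the probabilities $p_v$ are independent of the new draws. For $v$ in level $\ell\ge3$,
$$
\mathbb EV(v)=\alpha^\ell\Big[\frac{k-1}k\,\nu+\frac{1-q+q\alpha^{-2}}k\Big]
=\alpha^\ell\Big[1+\frac qk\big(\alpha-\alpha^{-1}\big)^2\Big]\le(1+\chi)\alpha^\ell .
$$
The last step uses $\frac qk(\alpha-\alpha^{-1})^2=\frac{z^2}{\alpha k(k-3)}\le\frac{2z^2}{k^2}=\chi$. So at the start of the epoch,
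$$
\mathbb E\Psi\le(1+\chi)\,\mathbb E\Psi^\circ+\alpha^4\zeta . \tag{5}
$$

Next let $v$ be in level $\ell\ge2$. We show that each out-neighbor $u$ of $v$ on the ladder satisfies
$$
\mathbb E\big[V(u)\mid\mathcal F_\ell,\mathrm{tar}(v)\big]\le V(v). \tag{6}
$$
This is immediate for self-loops and for links of type 1. It remains to consider $u=\mathrm{tar}(v)$ with $\ell<m$, where $v\notin\{\mathrm{in}_\ell,\mathrm{trap}_\ell\}$. Given $\mathcal F_\ell$, there are two ways for $v$ to have target $u$:

- $v=\mathrm{out}_\ell$ and $u=\mathrm{in}_{\ell+1}$, with probability $\frac1{(k-2)k}$;
- $v\ne\mathrm{out}_\ell$, $J_\ell=1$ and $u=\mathrm{trap}_{\ell+1}$, with probability $\frac{(k-3)q}{(k-2)k}$.

The odds are $1:\alpha$. The left side of (6) is therefore
$$
\frac{\nu\alpha^{\ell+1}+\alpha\cdot\alpha^{\ell-1}}{1+\alpha}\le\nu\alpha^\ell=V(v).
$$

By Step 2, the conditioning in (6) fixes $p_v$ and the weights of $v$. At most $\rho$ of that weight stays on the ladder. Whatever a hub or level 1 sends into the ladder arrives in levels 1 and 2. Hence every round satisfies
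$$
\mathbb E\Psi(t)\le\rho\,\mathbb E\Psi(t-1)+\alpha^4\zeta . \tag{7}
$$

At the end of the epoch, $\mathrm{trap}_\ell$ moves to level $\ell-2J_{\ell-1}$, which matches its value. Any other node $v$ of level $\ell$ rises by two levels with probability at most $q/(k-1)$, and otherwise stays. This is decided by $J_{\ell+1}$ and a fresh uniform choice, and $p_v$ depends on neither by Step 2. By the definition of $\nu$, the value of $\Psi^\circ$ after the exchanges satisfies
$$
\mathbb E\Psi^\circ\le\mathbb E\Psi . \tag{8}
$$

*Step 4: summation.* The potential starts at zero. Up to time $T$, inequalities (5), (7) and (8) introduce at most $2T$ additive terms $\alpha^4\zeta$. Between two factors $1+\chi$ there are $nB$ factors $\rho$, and
$$
(1+\chi)\rho^{nB}\le e^{\chi-\delta n^2B}\le1.
$$
Each additive term is thus multiplied by at most $1+\chi\le2$, so $\mathbb E\Psi\le4T\alpha^4\zeta$.

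The particle can be removed only from $\mathrm{out}_m$, whose value is at least $\alpha^m$. Summing over rounds gives $\mathbb E\pi\le4T^2\zeta\alpha^{4-m}$. Since $m\ge8$, we have $\alpha^{4-m}\le(1+z)^{-m/4}$. $\blacksquare$

**Theorem 2.** *Let $\delta\le1/N$ and $T_-=(NB)^{-C}e^{c\Lambda_-}$. For every one-way rule with floor $\delta$, there are a graph sequence satisfying Assumption 1 and initial values in $\{0,1\}$ such that the unperturbed protocol has*
$$
\max_i|y_i^{(t)}-\bar x|>1/10\qquad\text{for all }t\le T_-.
$$
*For $\Delta=2$, one periodic graph sequence has this property for all matrices with floor $\delta$, however they are chosen.*

*Proof.* We first check that
$$
\Lambda_0\ge c\Lambda_--C\log N. \tag{9}
$$
We have $\delta n^2B\ge s/64$. If $m=0$, then $\Delta<288$, and the second term of $\Lambda_-$ is $O(\log N)$. Otherwise $m\ge\Delta/96$ and $k\ge N/(4\Delta)$, so $z\ge M/(46\Delta)$. Concavity gives $\log(1+z)\ge\frac1{46}\log(1+M/\Delta)$, which proves (9).

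Designate $n$ sinks on each side. Give the value 1 to the designated left sinks and 0 to all other nodes, so that $\bar x=n/N\ge1/8$. The claim holds at $t=0$. If $\delta<1/(N^4B)$, then $\Lambda_-\le2$ and $T_-<1$, so there is nothing more to prove.

Otherwise let $T=\lfloor(\delta e^{\Lambda_0}/(8N))^{1/4}\rfloor$. By (9), suitable constants give $T\ge\lfloor T_-\rfloor$. Let $\Pi$ be the sum of $\pi$ over all designated sinks and all release times $0,\dots,T-1$. Lemma 4 gives $\mathbb E\Pi\le4NT^4e^{-\Lambda_0}\le\delta/2$. Fix a graph sequence with
$$
\Pi\le\delta/2. \tag{10}
$$

Up to time $T$, the masses on the right side sum to at least $n-\delta/2\ge1$. The values $x_i$ on that side sum to at most $\delta/2\le1/48$. Some right node therefore has $y_i\le1/48$, and $1/8-1/48>1/10$.

For $\Delta=2$ we have $m=0$. The network is then deterministic and periodic, and Lemma 4 needs no restriction on how the weights are chosen. $\blacksquare$

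**Corollary 1.** *For $\delta\le1/(2N)$,*
$$
(NB)^{-C}e^{c\Lambda_-}\le T^*\le(NB)^Ce^{C\Lambda_+}.
$$
*Always $\Lambda_+\le C\Lambda_-\log N$. If $\Delta\ge M$, and in particular if $\Delta=N$, both exponents have order*
$$
s+M=\delta N^2B+\min\{N,N^2\sqrt{\delta B}\}.
$$
*For $\Delta=N$ and $B$ polynomial in $N$, the time $T^*$ is polynomial in $N$ if and only if $\delta=O(\log^2N/(N^4B))$.*

*Proof.* Theorem 1 gives $T^*\le\lceil\tau\log(20\sqrt N/\mu)\rceil$, and Theorem 2 gives the lower bound. The comparisons follow from
$$
(\log2)\min\{M,\Delta\}\le\Delta\log(1+M/\Delta)\le M.
$$
For the last claim, $s+M=O(\log N)$ is equivalent to $s=O(\log^2N/N^2)$. $\blacksquare$

**Comparison with the Guarantees for Adaptive Weighting Push-SUM**

Moreau weighting with parameter $v\in(0,1)$ has floor $v(1-v)/((1+v)N)$. For fixed $v$, such as the value $0.1$ used in [1], Theorem 2 shows that it needs $e^{\Omega(NB)}$ rounds on some network of diameter two.

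Theorem 1 of [1] uses the multiplier $4\delta^{-\Delta B}$ and the rate $(1-\delta^{\Delta B})^{1/(\Delta B)}$. For $\Delta=2$, $B=1$ and $\delta=1/N$, it would give consensus in $O(N^2\log N)$ rounds. Theorem 2 requires $e^{\Omega(N)}$ rounds, so that statement cannot hold under Assumption 1 alone.

The step that fails is the claim that every product of $\Delta B$ consecutive matrices is positive. Short paths in the union graphs need not give short paths that respect time. The positivity claim is valid with $N-1$ in place of $\Delta$, and also for graph sequences of period $B$. None of our proofs uses it.

**Comparison with Weights Planned in Advance**

Suppose that the graph sequence is known and $\delta\le1/(2N)$. Steer all mass to one node along time-respecting paths for $NB$ rounds. Then distribute it equally along a flooding tree for $NB$ rounds.

By (2), the product of the true weights over this block has all entries at least $e^{-4s}/N$. Each block contracts $\|\mathbf x-\mathbf a\bar x\|_1$ by the factor $1-e^{-4s}$ and ends with $a_i\ge e^{-4s}$. Together with the last sentence of Theorem 2, this gives the optimal planned time $e^{\Theta(s)}$, up to polynomial factors. The additional term $M$ in Corollary 1 is therefore the cost of learning the network through its own links.

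### C. Optimization Performance of the Algorithms

**Theorem 3.** *Let $\delta\le1/(2N)$ and let Assumptions 1 and 2 hold. Run SGAP with the rule of Theorem 1 from a common initial point. Put $A=2\tau/\mu\le(NB)^Ce^{C\Lambda_+}$. If $\gamma\le1/(4AL)$, then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2\le\frac{3(f(\bar{\mathbf x}^{(0)})-f^*)}{\gamma T}+\frac{2\gamma L\sigma^2}N+5\gamma^2A^2L^2(\sigma+\kappa)^2. \tag{11}
$$

The Appendix contains the proof. For large $T$ and $\gamma=\sqrt{N/T}$, the statistical diversity term is $O(A^2L^2N\kappa^2/T)$. The next theorem limits how far any one-way rule can reduce $A$.

**Theorem 4.** *Let $\delta\le1/N$. There are losses on $\mathbb R^2$ satisfying Assumption 2, with $\sigma=0$ and with $L$, $\kappa$ and $f(\mathbf 0)-f^*$ bounded by absolute constants, that have the following property. For every one-way rule with floor $\delta$, every $\beta\in[0,1)$ and every $0<\gamma\le1-\beta$, there is a graph sequence satisfying Assumption 1 on which MSGAP started from zero has*
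$$
\|\nabla f(\bar{\mathbf x}^{(t)})\|\ge1/16\qquad\text{for all }t\le T_-.
$$

*Proof.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes for $|u|\le1/2$ and equals one for $|u|\ge1$. Give each designated left sink the loss $f_i(u,v)=-\sin u$. Give each designated right sink the loss $\varphi(u)\sin v$. All other losses are zero. The losses and their first two derivatives are bounded by absolute constants. For every $u$,
$$
\|\nabla f(u,0)\|=\frac nN\sqrt{\cos^2u+\varphi(u)^2}\ge\frac{\cos1}8>\frac1{16}.
$$

As in Theorem 2, we may assume $\delta\ge1/(N^4B)$ and choose a graph sequence for which this run satisfies (10). We show by induction that all gradients on the right side vanish up to time $T$. This holds at time zero.

Suppose that it holds before time $t$. All perturbations so far were made at designated left sinks, in the $u$-coordinate, with size at most $\gamma/(1-\beta)\le1$. By (10), the $u$-coordinate of $\mathbf x_i^{(t)}$ has size at most $\delta/2$ at every right node.

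Each right sink receives at least a fraction $\delta$ of the mass on its side, so it has $a_i^{(t)}\ge\delta$. Its corrected parameter thus has $|u|\le1/2$, where its gradient vanishes. This completes the induction.

All $v$-coordinates therefore stay zero, and the displayed bound applies to $\bar{\mathbf x}^{(t)}$. $\blacksquare$

Suppose now that some one-way rule with floor $\delta$ satisfies the guarantee of Theorem 3 with a network constant $A\ge1$. On the losses of Theorem 4, take $\gamma=c/A$ and $T=\lceil CA\rceil$. Then (11) gives an average squared gradient below $1/256$. This forces $A\ge cT_-$. The best possible $A$ therefore obeys the same two bounds as $T^*$ in Corollary 1.

## VI. Conclusion

For floors up to $1/(2N)$ and unrestricted diameter, we determined the worst-case time of the best one-way weighting of Push-SUM, up to a constant in the exponent and polynomial factors. A floor of order $1/N$, as in Moreau weighting with fixed $v$, forces time exponential in $NB$ even at diameter two. A floor of $1/(N^4B)$ permits polynomial time on every admissible network. The same bounds hold for the network constant of SGAP.

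We did not optimize the polynomial factors. For $\Delta$ below $M$, our two exponents can still differ by a factor of order $\log N$.

## Appendix: Proof of Theorem 3

Define
$$
G^2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2,\qquad
S^2=\frac1{NT}\sum_{t<T}\sum_i\mathbb E\|\mathbf y_i^{(t)}-\bar{\mathbf x}^{(t)}\|^2 .
$$
By Assumption 2, the root mean square of $\|\mathbf g_i^{(t)}\|$ over nodes, times and samples is at most $\sigma+LS+\kappa+G$.

Theorem 1, Young's convolution inequality and $\sum_{r\ge1}e^{-r/\tau}\le\tau$ give $S\le\gamma A(\sigma+LS+\kappa+G)$. Since $\gamma AL\le1/4$,
$$
LS\le\tfrac43\gamma AL(\sigma+\kappa)+\tfrac13G. \tag{12}
$$

Column stochasticity gives $\bar{\mathbf x}^{(t+1)}=\bar{\mathbf x}^{(t)}-\frac\gamma N\sum_i\mathbf g_i^{(t)}$. Put $\mathbf h=\frac1N\sum_i\nabla f_i(\mathbf y_i^{(t)})$ and $\mathbf d=\nabla f(\bar{\mathbf x}^{(t)})$. Conditionally on the past,
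$$
\begin{aligned}
\mathbb Ef(\bar{\mathbf x}^{(t+1)})-f(\bar{\mathbf x}^{(t)})
&\overset{(a)}\le-\gamma\langle\mathbf d,\mathbf h\rangle+\frac{L\gamma^2}2\Big(\|\mathbf h\|^2+\frac{\sigma^2}N\Big)\\
&\overset{(b)}\le-\frac\gamma2\|\mathbf d\|^2+\frac\gamma2\|\mathbf h-\mathbf d\|^2+\frac{L\gamma^2\sigma^2}{2N}.
\end{aligned}
$$
(a): By smoothness and independence of the samples.
(b): By $2\langle\mathbf d,\mathbf h\rangle=\|\mathbf d\|^2+\|\mathbf h\|^2-\|\mathbf h-\mathbf d\|^2$ and $\gamma L\le1$.

Summing over $t$ and using smoothness once more,
$$
G^2\le\frac{2(f(\bar{\mathbf x}^{(0)})-f^*)}{\gamma T}+\frac{\gamma L\sigma^2}N+L^2S^2 .
$$
By (12), $L^2S^2\le\frac{32}9\gamma^2A^2L^2(\sigma+\kappa)^2+\frac29G^2$. Moving the last term to the left and multiplying by $9/7$ proves (11). $\blacksquare$
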